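\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\one}{\mathbf{1}}

\title{Instrument-Guided Interventions Without an Invertible Decoder:\\ Identification and Root-$n$ Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
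Instrument-guided representation learning assumes that an instrument and a confounder add up to a latent decision, and that the observed treatment determines this decision exactly. The second assumption fails for text, for codes and for noisy records. We show that it is unnecessary. With an unknown decoder that may be random and many-to-one, and with arbitrarily heterogeneous effects, counterfactual outcomes solve a conditional moment equation on pairs of units. They can be identified even when the latent decision cannot. For discrete treatments we characterize exactly which soft interventions a decoder identifies. Our main result is that this blind deconvolution problem is well posed. If the instrument has a Gaussian component and the treatment locates it up to a bounded error, however large, then counterfactuals can be learned at the rate at which one can predict the instrument and the outcome from the treatment. No completeness or source condition is needed, and the constant does not depend on the treatment space. For sub-Gaussian errors of scale $b$, the best rate is polynomial with exponent of order $\min(1,b^{-4})$. For interventions that may look at the instrument, no polynomial rate is possible.
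\end{abstract}

\section{Introduction}

Many treatments have no natural coordinates. Examples are clinical pathways, written messages and images. Lin, Lan and Syrgkanis \cite{lin2025} gave a model in which a few instrumental variables (IV) suffice to improve such a treatment. The instrument $Z$ and a confounder $U$ add up to a low-dimensional latent decision $D$. A decoder turns $D$ and an independent nuisance $V$ into the treatment $X$. Their method recovers $D$ with an autoencoder, runs IV regression on it, and decodes a small step in an improving direction. The guarantee requires an invertible decoder. But a discrete treatment cannot determine a continuous $D$, and neither can a noisy one. Without invertibility, $U$ cannot be computed from $(Z,X)$, and the decoder is in general not identified.

We show that good interventions can still be learned. Our method, \emph{Paired Instrument Regression} (PIR), represents a treatment $x$ by the law of the instrument given $X=x$. To learn what a unit treated with $x$ would have obtained under $x'$, it pairs that unit with one treated with $x'$. After a reweighting, the \emph{sum} of their two instruments serves as an instrument for the missing counterfactual. We prove three groups of results.
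\begin{itemize}
\item \textbf{Identification.} Under a condition on the observed law of $(Z,X)$, every soft intervention that stays among the observed treatments has an identified value (Theorem~\ref{thm:id}). This includes large interventions and interventions on aspects of $X$ that the instrument does not move. For discrete treatments we give a necessary and sufficient condition (Theorem~\ref{thm:exact}).
\item \textbf{Learning.} When the treatment locates the instrument up to a bounded or small sub-Gaussian error, the counterfactual error of PIR is at most a constant times a supervised prediction error (Theorem~\ref{thm:main}). This gives root-$n$ regret against the best intervention in a class. For sub-Gaussian errors of any scale, a polynomial rate remains (Theorem~\ref{thm:weak}).
\item \textbf{Limits.} The exponent of that rate is optimal up to an absolute constant factor. If an intervention may depend on $Z$, the regret can be of order at least $(\log n)^{-2}$ (Theorem~\ref{thm:lower}). In \cite{lin2025}, withholding the instrument at the time of intervention is a design requirement. Here it is also what makes fast learning possible.
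\end{itemize}
We keep the additive first stage and the independent nuisance of \cite{lin2025}. We drop invertibility, differentiability and the additive outcome equation. In exchange we need an instrument with full support, where \cite{lin2025} needs open support and completeness.

Related guarantees for latent shift models also use an injective decoder \cite{rep4ex,vk}, possibly followed by additive noise that can be deconvolved \cite{ivae}. Lin and Syrgkanis \cite{lin2026} obtain first-order improvement with no model of the first stage, for continuous treatments with an additive outcome equation $Y^{(x)}=g(x)+U$. Our results complement theirs, since we restrict the first stage and let the effect of treatment depend freely on the confounder.

In econometrics, heterogeneous effects are identified when a control variable can be computed from $(Z,X)$ \cite{imbens}, or when treatment is a known function of threshold-crossing events \cite{heckman,lee}. Closest to our reweighting step are Lewbel \cite{lewbel} and Lewbel and Yang \cite{lewbelyang}. They weight by the inverse instrument density to identify mean potential outcomes when treatment occurs on an interval of an additive index. Our pairing step is a causal form of the cross-relation in blind channel identification \cite{xu}. Our stability proofs use a classical division estimate for entire functions, of the kind used by Malgrange \cite{malgrange}. To our knowledge, the resulting identification and learning theorems are new. Appendix~\ref{app:related} discusses further work.

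\section{Problem Statement: Interventions Without an Invertible Decoder}

We observe samples of $(Z,X,Y)$. The instrument $Z$ lies in $\R^r$ and the outcome $Y$ lies in $[0,1]$. The treatment $X$ lies in an arbitrary standard Borel space $\X$ and has law $\lambda$.

\paragraph{Structural Equation Model.} The data are generated by
\begin{equation}\label{eq:sem}
D=Z+U,\qquad X=f(D,V),\qquad Y=g(X,U,\epsilon),
\end{equation}
where $Z$, $V$ and $(U,\epsilon)$ are mutually independent. The measurable functions $f,g$ and the laws of the latent variables are unknown. The outcome under treatment $x$ is $Y^{(x)}=g(x,U,\epsilon)$. The content of the model is that the instrument and the confounder reach the treatment only through their sum. Thus we need as many instruments as there are dimensions of confounded decisions, whatever the dimension of $X$.

A first stage $D=AZ+U$ with an unknown invertible $A$ reduces to \eqref{eq:sem} by absorbing $A$ into $f$ and $U$.\footnote{If $A$ is not square, let $Z$ denote the coordinates of the instrument in the row space of $A$, which we then take as known.} The non-linear model behind the improvement guarantee of \cite{lin2025} has this form. There $f$ is invertible, so their outcome $h(D)+\eta(U,V,\epsilon)$ is a function of $(X,U,\epsilon)$. Boundedness of $Y$ costs nothing for identification, because the results can be applied to $\one\{Y\le y\}$.

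\begin{assumption}[Full Support]\label{ass:support}
$Z$ has a bounded, continuous and strictly positive density $p$.
\end{assumption}

\paragraph{Soft Interventions.} A soft intervention is a Markov kernel $t$ on $\X$. It replaces the natural treatment $X$ by $X'\sim t(\cdot\mid X)$, using fresh randomness. Its value is
\[
J(t)=\E\big[Y^{(X')}\big]=\E[Q(X,X')],\qquad\text{where}\quad Q(x,x')=\E\big[Y^{(x')}\mid X=x\big].
\]
The natural treatment carries information about $U$, so the best replacement $x'$ generally depends on $x$. The means $\E[Y^{(x')}]$ are therefore not enough to find it. We call a quantity \emph{identified} if all models \eqref{eq:sem} with the same law of $(Z,X,Y)$ agree on it.

\begin{remark}
The latent representation need not be identified. Let $X=Z+U+V$ with $U\sim N(0,s)$ and $V\sim N(0,2-s)$. Let $Y=\one\{\epsilon>0\}$, where $\epsilon\sim N(0,1)$ is jointly Gaussian with $U$ and $\E[\epsilon U]=1/2$. Every $s\in[1/4,2]$ gives the same observed law, but $X$ determines $D$ only when $s=2$.
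\end{remark}

\section{Paired Instrument Regression: The Population Setting}

Let $P_x$ be the law of $(Z,Y)$ given $X=x$, and let $N_x=\E[1/p(Z)\mid X=x]$. When $N_x$ is finite, define the \emph{flattened law}
\begin{equation}\label{eq:flat}
F_x(dz,dy)=\frac{P_x(dz,dy)}{N_x\,p(z)},
\end{equation}
and let $\Pi_x$ be its $z$-marginal. These are the conditional laws we would see if the instrument were spread uniformly over $\R^r$. They are determined by the observed distribution.

\begin{assumption}[Informative Treatments]\label{ass:inform}
For $\lambda$-almost every $x$, we have $N_x<\infty$, and the characteristic function of $\Pi_x$ is non-zero on a dense set.
\end{assumption}

The second condition holds whenever $\Pi_x$ has an exponential moment, since its characteristic function is then real analytic. For a discrete treatment, the first says that the propensity score $z\mapsto\PP(X=x\mid Z=z)$ is integrable. For an invertible decoder, $N_x<\infty$ and $\Pi_x$ is the law of $d-U$, where $d$ is the decision encoded by $x$. In that case the assumption follows from the bounded completeness assumed in \cite{lin2025}, and the mean of $\Pi_x$ recovers $d$ when $\E[U]=0$.

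\begin{theorem}[Pair Equation]\label{thm:id}
Suppose that \eqref{eq:sem} and Assumptions~\ref{ass:support} and~\ref{ass:inform} hold. There is a set $\X_0$ with $\lambda(\X_0)=1$ such that the following holds for all $x,x'\in\X_0$. Draw $(Z_1,Y_1)\sim F_x$ and $(Z_2,Y_2)\sim F_{x'}$ independently. Then
\[
\psi_{x,x'}(z)=\E\big[Y^{(x')}\mid X=x,\,Z=z\big]
\]
is the unique bounded solution, up to $\Pi_x$-null sets, of
\begin{equation}\label{eq:pair}
\E\big[Y_2-\psi(Z_1)\,\big|\,Z_1+Z_2\big]=0 .
\end{equation}
Consequently $Q(x,x')=\int\psi_{x,x'}\,dP_x$ can be computed from the observed law, and $J(t)$ is identified whenever the law of $X'$ is absolutely continuous with respect to $\lambda$.
\end{theorem}

Flattening makes the decision independent of the confounder, so the two units have independent and identically distributed confounders. Swapping these confounders leaves $Z_1+Z_2=D_1+D_2-U_1-U_2$ unchanged. Given this sum, the outcome of the second unit therefore has the same mean as the outcome that the first unit would have had under $x'$. Equation~\eqref{eq:pair} involves the natural treatment only through $\Pi_x$. Hence $x\mapsto\Pi_x$ is a representation that retains everything needed to choose a replacement.

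For discrete treatments we can remove Assumption~\ref{ass:inform} and say exactly what is identified. Define
\[
q_x(z)=\PP(X=x\mid Z=z),\qquad s_{x'}(a)=\sum_x t(x'\mid x)\,\E[q_x(Z+a)] .
\]
Thus $s_{x'}(a)$ is the probability that $t$ assigns $x'$ when the instrument is shifted by $a$. For $q\in L^\infty(\R^r)$, let $\mathcal S(q)$ be the weak-$*$ closed linear span of its translates. Call a model \emph{complete} if the characteristic function of $U$ has no real zero. Under Assumption~\ref{ass:support}, this is equivalent to bounded completeness by Wiener's theorem.

\begin{theorem}[Exact Criterion]\label{thm:exact}
Let $\X$ be countable, and suppose that \eqref{eq:sem} and Assumption~\ref{ass:support} hold.
\begin{enumerate}
\item[(i)] For every decoder and every $x'$ with $\PP(X=x')>0$, the mean $\E[Y^{(x')}]$ is identified.
\end{enumerate}
For a complete model and a soft intervention $t$, consider the condition
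\begin{equation}\label{eq:span}
s_{x'}\in\mathcal S(q_{x'})\quad\text{for every }x'\in\X .
\end{equation}
Whether it holds depends only on $t$, $p$, $f$ and the law of $V$.
\begin{enumerate}
\item[(ii)] If \eqref{eq:span} holds, all complete models with the same observed law agree on $J(t)$.
\item[(iii)] If \eqref{eq:span} fails, there are two complete models with this $p$, $f$ and law of $V$, and with binary outcomes, that share an observed law and disagree on $J(t)$.
\end{enumerate}
\end{theorem}

For example, suppose $x'$ is assigned at random regardless of $D$. Then $\mathcal S(q_{x'})$ contains only constants. We learn the average outcome of $x'$, but cannot learn to whom it should be given.

\section{Paired Instrument Regression: The Finite-Sample Setting}

Equation~\eqref{eq:pair} is a deconvolution problem. Its kernel $\Pi_{x'}$ is unknown, may be very smooth, and may have Fourier zeros. Algorithm~\ref{alg:pir} solves it by a convex program on $\R^r$ whose only constraint is $0\le\psi\le1$. We show that the resulting estimate of $Q$ is nevertheless stable, under two assumptions on observed quantities.

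\begin{assumption}[Smooth Instrument]\label{ass:smooth}
$Z=Z_0+G$, where $G\sim N(0,I_r)$ is independent of $Z_0$ and $|Z_0|\le L$. The density $p$ is known.
\end{assumption}

This covers Gaussian instruments and finite Gaussian mixtures with a common covariance, after a linear change of coordinates. It implies Assumption~\ref{ass:support}.

\begin{assumption}[Resolution $(b,M)$]\label{ass:res}
For $\lambda$-almost every $x$, we have $N_x<\infty$, the law $\Pi_x$ has a mean $c_x$, and
\[
\int\exp\big(|z-c_x|^2/b^2\big)\,\Pi_x(dz)\le M,\qquad\text{where } b>0,\ M\ge2 .
\]
\end{assumption}

The scale $b$ combines the size of the confounder with the information lost by the decoder, in units of the Gaussian part of the instrument. Suppose that $U$ is bounded and that $X$ determines $D$ up to a bounded error. This is the case for quantization into cells of bounded diameter, and for bounded noise added to a decoder with a Lipschitz inverse. Then the supports of the $\Pi_x$ have bounded diameter, so the assumption holds for \emph{every} $b>0$ with a suitable $M$.

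Finally, an intervention must favor treatments that have been seen. Let $\T_B$ be the set of soft interventions for which $X'$ has a density $\rho_t$ with respect to $\lambda$ and $\|\rho_t\|_{L^4(\lambda)}\le B$.

\begin{algorithm}
\caption{Paired Instrument Regression (PIR) and Intervention}\label{alg:pir}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\delta\in(0,1)$, radius $R\in(0,\infty]$, weight $\tau\ge0$, class $\T$ of interventions.
\STATE \textbf{Predict.} Fit a conditional law $\hat P_x$ of $(Z,Y)$ given $X=x$ with any supervised learner.
\STATE \textbf{Flatten.} Let $\hat F_x$ be the probability measure proportional to $\one\{|z|\le R\}\hat P_x/p$, or a fixed point mass if that measure is zero. Let $\hat\Pi_x$ be its $z$-marginal and $\hat c_x$ the mean of $\hat\Pi_x$.
\STATE \textbf{Pair.} With expectations under $\hat F_x\otimes\hat F_{x'}$, find $\hat\psi_{x,x'}:\R^r\to[0,1]$ that minimizes, to within $\delta$,
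\[
\LL(\psi)=\hat\E\Big[e^{\tau|Z_1+Z_2-\hat c_x-\hat c_{x'}|^2}\,\big|\hat\E[Y_2-\psi(Z_1)\mid Z_1+Z_2]\big|\Big].
\]
\STATE \textbf{Evaluate.} Set $\hat Q(x,x')=\int\hat\psi_{x,x'}\,d\hat P_x$.
\STATE \textbf{Intervene.} Return $\hat t\in\T$ maximizing the average of $\int\hat Q(X_i,x')\,t(dx'\mid X_i)$ over held-out $X_i$.
\end{algorithmic}
\end{algorithm}

Let $H(x)^2=\int(\sqrt{dP_x}-\sqrt{d\hat P_x})^2$ be the squared Hellinger error of the learner. In the next two theorems $\hat P$ is fixed, and expectations are over a fresh pair $(X,X')$.\footnote{We take $\hat Q$ to be measurable. Such a choice exists: scan a fixed countable family of $[0,1]$-valued functions that is dense in $L^1$ of every finite Borel measure, and take the first whose loss is within $\delta$ of the infimum.} Throughout, $K$ denotes a finite constant that depends only on $(r,L,b,M,B)$ and may change between lines. It does not otherwise depend on $\X$, the decoder, the confounder or the outcome equation.

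\begin{theorem}[Counterfactuals at the Rate of Prediction]\label{thm:main}
There is an absolute constant $b_0>0$ with the following property. Suppose that \eqref{eq:sem} and Assumptions~\ref{ass:smooth} and~\ref{ass:res} hold with $b\le b_0$ and any $M$. Suppose that the fitted laws $\hat P_x$ also have resolution $(b,M)$, and that $\E[H(X)^2]\le\delta^2$. Then PIR with $R=\infty$ and $\tau=1/(64b^2)$ satisfies
\[
\sup_{t\in\T_B}\E\big|\hat Q(X,X')-Q(X,X')\big|\le K\delta .
\]
\end{theorem}

Because $M$ is arbitrary, the theorem covers every bounded confounder and every decoder with bounded error, however weak the instrument. The proof controls the Fourier--Laplace transform of the error on circles in the complex domain, which bypasses the zeros of the kernel. This loses a factor $e^{O(b^2|\zeta|^2)}$ at frequency $\zeta$. Averaging over the instrument then damps that frequency at a Gaussian rate, which outweighs the loss when $b$ is small. For large $b$ the rate is slower but still polynomial.

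\begin{theorem}[Arbitrary Resolution]\label{thm:weak}
Suppose that \eqref{eq:sem} and Assumptions~\ref{ass:smooth} and~\ref{ass:res} hold with any $b$ and $M$. Let $\hat P$ be any fit with $\E[H(X)^2]\le\delta^2$. Then PIR with $R=\sqrt{\log(1/\delta)}$ and $\tau=0$ satisfies
\[
\sup_{t\in\T_B}\E\big|\hat Q(X,X')-Q(X,X')\big|\le K\delta^{\gamma},\qquad\gamma=\frac{1}{3072\,(3+b^2)^2}.
\]
\end{theorem}

Any Hellinger guarantee for the learner now gives a regret bound. We state the simplest case.

\begin{corollary}[Regret]\label{cor:regret}
Suppose that \eqref{eq:sem} and Assumptions~\ref{ass:smooth} and~\ref{ass:res} hold. Fit $\hat P$ by maximum likelihood on $n$ samples, over a finite class $\mathcal P$ that contains the true conditional law. Select $\hat t$ from a finite $\T\subset\T_B$ using $n$ further samples. Let $\delta^2=2\log(|\mathcal P|/\alpha)/n<1$. With the parameters of Theorem~\ref{thm:weak}, with probability at least $1-2\alpha$,
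\[
\max_{t\in\T}J(t)-J(\hat t)\le K\Big(\frac{\log(|\mathcal P|/\alpha)}{n}\Big)^{\gamma/2}+\sqrt{\frac{2\log(2|\T|/\alpha)}{n}} .
\]
If $b\le b_0$ and all members of $\mathcal P$ have resolution $(b,M)$, the parameters of Theorem~\ref{thm:main} give this bound with $\gamma=1$.
\end{corollary}

\begin{remark}
We have not optimized $b_0$ or the numerical constants, and $K$ may grow quickly with $r$ and $M$. If Assumption~\ref{ass:res} holds only on a set $\X_1$, the same proofs bound $\E[|\hat Q-Q|\,\one\{X,X'\in\X_1\}]$. This is the relevant form for finite $\X$, where at least one treatment has $N_x=\infty$.
\end{remark}

\section{Worst-Case Evaluation}

The next theorem shows that the order $b^{-4}$ of the exponent is unavoidable. It holds even when the learner knows the decoder and the confounder law, and must choose between only two models and two interventions.

\begin{theorem}[Lower Bounds]\label{thm:lower}
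Let $r=1$ and $Z\sim N(0,1)$, and fix $b>0$, $M\ge2$ and $B>1$. For every $n\ge2$ there are two models \eqref{eq:sem} with countable $\X$ and resolution $(b,M)$ that differ only in $g$ and have the following properties.
\begin{enumerate}
\item[(i)] There is $t\in\T_B$ such that every rule that uses $n$ samples to choose between $t$ and the status quo has expected regret at least
\[
K^{-1}\,n^{-C/b^4}/\log n
\]
in one of the two models. Here $C$ is an absolute constant.
\item[(ii)] There is an intervention that depends on $(X,Z)$, with $\rho_t\le B$, for which the corresponding regret is at least $K^{-1}(\log n)^{-2}$.
\item[(iii)] The two models give the same law of $(X,Y)$ given $Z=z$ for all $|z|\le\sqrt{2\log(4n)}$.
\end{enumerate}
\end{theorem}

No method beats the rate $n^{-1/2}$ for comparing two means. So part (i) and Corollary~\ref{cor:regret} show that the optimal exponent is $\min(1,b^{-4})$ up to absolute constant factors. Part (ii) holds even for $b\le b_0$, where interventions that depend only on $X$ are learned at rate $n^{-1/2}$. Part (iii) shows that data from a bounded range of instrument values cannot determine $J(t)$ in general.

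\appendix

\section{Further Related Work}\label{app:related}

\textbf{Interventions That Use the Natural Treatment.} Stensrud, Laurendeau and Sarvet \cite{stensrud} study the gains from such interventions under unmeasured confounding. For a binary treatment, $Q(x,x')$ follows from $\E[Y^{(x')}]$ and the observed law by subtraction. With three or more treatments that argument is unavailable, and Equation~\eqref{eq:pair} takes its place.

\textbf{Deconvolution.} Recovering a function blurred by a very smooth kernel gives logarithmic rates \cite{fan}. Smooth linear functionals can be estimated faster \cite{butucea}, and compact support can compensate for Fourier zeros \cite{meister}. Both phenomena appear here. In our problem the kernel is unknown and changes with the treatment, so the bounds must be uniform over kernels.

\textbf{Large-Support Instruments.} Inverse density weighting often has slower than parametric rates \cite{khan}. Assumption~\ref{ass:res} controls this loss, because it confines each flattened law to a neighborhood of its own mean. When support conditions fail, one can turn to partial identification \cite{tan}.

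\section{Proof of Identification}

Let $\nu$ be the law of $-U$. Define a measure $m_x$ by $m_x(A)=\E[Y^{(x)}\one\{-U\in A\}]$, so that $0\le m_x\le\nu$. We write $*$ for convolution, $\|\cdot\|$ for the total variation norm, and $\theta(p)=\int p\,d\theta$.

\begin{lemma}\label{lem:factor}
Under \eqref{eq:sem} and Assumption~\ref{ass:support}, there are $\sigma$-finite measures $\kappa_x$ on $\R^r$ such that, for $\lambda$-almost every $x$ and for every $x'$,
\begin{align*}
\PP(Z\in dz\mid X=x)&=p(z)\,(\kappa_x*\nu)(dz),\\
\E\big[Y^{(x')}\one\{Z\in dz\}\mid X=x\big]&=p(z)\,(\kappa_x*m_{x'})(dz).
\end{align*}
In particular $N_x=\kappa_x(\R^r)$.
\end{lemma}

\begin{proof}
The density of $D$ is $p_D(d)=\E[p(d-U)]\in(0,\infty)$. Given $D=d$, the pair $(U,\epsilon)$ has density $p(d-u)/p_D(d)$ with respect to its marginal law. Since $V$ is independent of $(Z,U,\epsilon)$, the treatment is independent of $(U,\epsilon)$ given $D$. Let $\kappa_x$ be the law of $D$ given $X=x$, divided by $p_D$. Then the law of $(D,U,\epsilon)$ given $X=x$ has density $p(d-u)$ with respect to $\kappa_x\otimes\mathrm{Law}(U,\epsilon)$. Substituting $z=d-u$ gives both identities.
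\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\X_0$ be a set of full measure on which Lemma~\ref{lem:factor} and Assumption~\ref{ass:inform} hold. Put $\bar\kappa_x=\kappa_x/N_x$. Since $Y=Y^{(x')}$ when $X=x'$, the lemma gives
\[
\Pi_x=\bar\kappa_x*\nu,\qquad \psi_{x,x'}\Pi_x=\bar\kappa_x*m_{x'},\qquad \int y\,F_{x'}(\cdot,dy)=\bar\kappa_{x'}*m_{x'} .
\]
For bounded $\psi$, let $\Res(\psi)$ be the image of the signed measure $(\psi(z_1)-y_2)\,F_x\otimes F_{x'}$ under the map $z_1+z_2$. Equation~\eqref{eq:pair} says that $\Res(\psi)=0$. We have
\[
\Res(\psi)=(\psi\Pi_x)*\Pi_{x'}-(\bar\kappa_x*\nu)*(\bar\kappa_{x'}*m_{x'}).
\]
Convolution is commutative, so the last term equals $(\bar\kappa_x*m_{x'})*(\bar\kappa_{x'}*\nu)$. Therefore
\begin{equation}\label{eq:res}
\Res(\psi)=\big((\psi-\psi_{x,x'})\Pi_x\big)*\Pi_{x'} .
\end{equation}
Thus $\psi_{x,x'}$ is a solution. For any solution $\psi$, the Fourier transform of $(\psi-\psi_{x,x'})\Pi_x$ vanishes wherever that of $\Pi_{x'}$ does not. It is continuous and vanishes on a dense set, so it is zero. Hence $\psi=\psi_{x,x'}$ almost everywhere under $\Pi_x$, and so also under $P_x$.

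Two models with the same observed law therefore have the same $Q$ on $\X_1\times\X_1$, for some $\X_1$ with $\lambda(\X_1)=1$. If the law of $X'$ is absolutely continuous with respect to $\lambda$, then $(X,X')$ lies in this set almost surely.
\end{proof}

The next proof uses Wiener's Tauberian theorem \cite[Chapter 9]{rudin}. It states that if $\chi\in L^1(\R^r)$ has a nowhere vanishing Fourier transform, $q\in L^\infty(\R^r)$ and $q*\chi=0$, then $q=0$ almost everywhere. The same holds for a finite measure in place of $\chi$, by convolving it with a Gaussian density.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\phi_x(d)=\PP(f(d,V)=x)$ and $W_{x'}(u)=\sum_xt(x'\mid x)\,\E[\phi_x(Z+u)]$. The function $W_{x'}$ is bounded, and it is continuous because $Z$ has a density. By \eqref{eq:sem},
\begin{gather*}
q_x=\phi_x*\nu,\qquad \E[Y\one\{X=x\}\mid Z=\cdot\,]=\phi_x*m_x,\\
s_{x'}=W_{x'}*\nu,\qquad J(t)=\sum_{x'}(W_{x'}*m_{x'})(0).
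\end{gather*}
The first three functions are determined almost everywhere by the observed law. Fix $x'$ and drop it from the notation. Mark a second model with the same observed law by tildes, and set $\Delta=m*\tilde\nu-\tilde m*\nu$. Then
\[
\phi*\Delta=(\tilde\phi*\tilde m)*\tilde\nu-(\tilde\phi*\tilde\nu)*\tilde m=0,\qquad\text{and hence}\qquad q*\Delta=0 .
\]

(i) For $j\ge1$ let $q^{j}=q*e^{-|\cdot|/j}$. This function is bounded, continuous and positive, and $q^j*\Delta=0$. It satisfies $e^{-|w|/j}\le q^j(a-w)/q^j(a)\le e^{|w|/j}$ for all $a,w$. Choose $a_j$ with $q^j(a_j)\ge\frac12\sup q^j$. By dominated convergence,
\[
0=\int\frac{q^j(a_j-w)}{q^j(a_j)}\,\Delta(dw)\ \longrightarrow\ \Delta(\R^r)=m(\R^r)-\tilde m(\R^r).
\]
The right side is the difference between the two values of $\E[Y^{(x')}]$.

(ii) The bounded functions annihilated by convolution with $\Delta$ form a weak-$*$ closed, translation invariant subspace. It contains $q$, so by \eqref{eq:span} it contains $s$. Since $s=W*\nu=\tilde W*\tilde\nu$,
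\[
(W*m-\tilde W*\tilde m)*\nu*\tilde\nu=s*\Delta=0 .
\]
By Wiener's theorem and continuity, $W*m=\tilde W*\tilde m$ everywhere. Evaluate at $0$ and sum over $x'$.

(iii) By the Hahn--Banach theorem, $s\in\mathcal S(q)$ if and only if every $\chi\in L^1$ with $q*\chi=0$ also has $s*\chi=0$. In a complete model, Wiener's theorem lets us cancel $\nu$ from both equations. So $s\in\mathcal S(q)$ is equivalent to $W\in\mathcal S(\phi)$, which involves only $t$, $p$, $f$ and the law of $V$.

Suppose that this fails at $x'$. After translating and scaling, there is a real $\chi$ with $\|\chi\|_{L^1}=1$, $\phi*\chi=0$ and $(W*\chi)(0)\ne0$. Let $\nu^\circ$ be the sum of an atom of mass $2/3$ at the origin and the measure $\frac13|\chi(w)|\,dw$. Its characteristic function has real part at least $1/3$. Put
\[
m^\pm_{x'}=\tfrac12\nu^\circ\pm\tfrac16\chi(w)\,dw,\qquad m^\pm_x=\tfrac12\nu^\circ\quad(x\ne x').
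\]
These measures lie between $0$ and $\nu^\circ$, so they are realized by binary outcomes. The two models have the same $q_x$ and the same $\phi_x*m_x^\pm$, hence the same observed law. Their values differ by $\frac13(W*\chi)(0)\ne0$.
\end{proof}

\section{Proof of the Learning Guarantees}

The proofs use Lemmas~\ref{lem:div}--\ref{lem:ratio}, which are proved in Section~\ref{app:aux}. Fix $x,x'\in\X_0$ at which the resolution conditions hold. Unprimed objects refer to $x$ and primed objects to $x'$. Let $\psi_0$ be a Borel version of $\psi_{x,x'}$ with values in $[0,1]$, and let $\hat\psi=\hat\psi_{x,x'}$. Define $\widehat\Res(\psi)$ as we defined $\Res(\psi)$, with $\hat F\otimes\hat F'$ in place of $F\otimes F'$. Then
\[
\LL(\psi)=\int e^{\tau|v-\hat c-\hat c'|^2}\,\big|\widehat\Res(\psi)\big|(dv).
\]
By the Cauchy--Schwarz inequality, for every function $\omega\ge0$,
\begin{equation}\label{eq:hell}
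\int\omega\,d|P-\hat P|\le H\Big(2\int\omega^2\,d(P+\hat P)\Big)^{1/2}.
\end{equation}
In particular $\|P-\hat P\|\le2H$. Also, since $a|w|\le|w|^2/b^2+a^2b^2/4$, resolution $(b,M)$ implies
\begin{equation}\label{eq:mgf}
\int e^{a|z-c|}\,\Pi(dz)\le Me^{a^2b^2/4}\qquad(a\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $b\le1/17$. Write $w=z-c$, $\hat w=z-\hat c$, $\ell=|c|+L$ and $\hat\ell=|\hat c|+L$. In this proof, $A_1\lesssim A_2$ means
\[
A_1\le K\exp\big(Cb^2(\ell^2+\ell'^2)\big)\,A_2\qquad\text{for an \emph{absolute} constant }C .
\]
We first prove the pointwise bound
\begin{equation}\label{eq:pointwise}
|\hat Q(x,x')-Q(x,x')|\lesssim H+H'+\delta .
\end{equation}
The left side is at most $1$, so we may assume $H,H'\le1/2$.

\emph{Step 1: the means are close.} We have $P=pF/\Pi(p)$ and $\hat P=p\hat F/\hat\Pi(p)$. Lemma~\ref{lem:ratio} gives $p(z)/\Pi(p)\le Me^{\ell|w|}$. Using $\ell|w|\le|w|^2/(2b^2)+b^2\ell^2/2$, and arguing in the same way for $\hat P$, we get
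\begin{equation}\label{eq:post}
\int e^{|w|^2/(2b^2)}dP\le M^2e^{b^2\ell^2/2},\qquad\int e^{|\hat w|^2/(2b^2)}d\hat P\le M^2e^{b^2\hat\ell^2/2}.
\end{equation}
Let $s=|c-\hat c|$, so that $s^2\le2|w|^2+2|\hat w|^2$ for every $z$. The measure $\min(P,\hat P)$ has mass at least $1-H\ge1/2$. Integrating against it and applying Cauchy--Schwarz gives
\[
\tfrac12e^{s^2/(8b^2)}\le M^2e^{b^2(\ell^2+\hat\ell^2)/4}.
\]
Now $\hat\ell^2\le2\ell^2+2s^2$ and $b^2/2\le1/(16b^2)$. Hence $e^{s^2/(16b^2)}\le2M^2e^{3b^2\ell^2/4}$, and so
\begin{equation}\label{eq:means}
e^{s^2/b^2}\lesssim1,\qquad e^{b^2\hat\ell^2}\lesssim1 .
\end{equation}

\emph{Step 2: flattening is stable.} Let $\omega(z)=\Pi(p)/p(z)$, so that $F=\omega P$ and $\hat F=\omega\hat P/\hat P(\omega)$. By Lemma~\ref{lem:ratio},
\[
\omega\le Me^{b^2\ell^2/4}e^{\ell|w|+|w|^2/2}\lesssim e^{|w|^2/(16b^2)},
\]
where we used $\ell|w|\le|w|^2/(32b^2)+8b^2\ell^2$ and $1/2\le1/(32b^2)$. Put $\Omega(z)=e^{|\hat w|^2/(32b^2)}\ge1$. By \eqref{eq:means},
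\[
\Omega\lesssim e^{|w|^2/(16b^2)},\qquad\Omega^2\omega^2\lesssim e^{|w|^2/(4b^2)}\lesssim e^{|\hat w|^2/(2b^2)}.
\]
So \eqref{eq:hell}, \eqref{eq:post} and \eqref{eq:means} give $\int\Omega\,d|F-\omega\hat P|\lesssim H$. In particular $|\hat P(\omega)-1|\lesssim H$. Since $\omega\hat P-\hat F=(\hat P(\omega)-1)\hat F$ and $\int\Omega\,d\hat F\le M$, we obtain
\begin{equation}\label{eq:flatstable}
\int\Omega\,d|F-\hat F|\lesssim H,\qquad\int\Omega\,d(F+\hat F)\lesssim1 .
\end{equation}
The same bounds hold at $x'$.

\emph{Step 3: the convolved error is small.} With $\tau=1/(64b^2)$ we have $e^{\tau|z_1+z_2-\hat c-\hat c'|^2}\le\Omega(z_1)\Omega'(z_2)$. Since $\Res(\psi_0)=0$ and $|\psi_0(z_1)-y_2|\le1$, the bounds \eqref{eq:flatstable} give
\[
\LL(\psi_0)\le\int\Omega(z_1)\Omega'(z_2)\,d\big|\hat F\otimes\hat F'-F\otimes F'\big|\lesssim H+H' .
\]
Let $\theta=(\hat\psi-\psi_0)\hat\Pi$. Then $\theta*\hat\Pi'=\widehat\Res(\hat\psi)-\widehat\Res(\psi_0)$. By the near-optimality of $\hat\psi$,
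\[
\Err:=\int e^{\tau|v-\hat c-\hat c'|^2}\,|\theta*\hat\Pi'|(dv)\le2\LL(\psi_0)+\delta\lesssim H+H'+\delta .
\]

\emph{Step 4: division.} For $\zeta\in\mathbb C^r$ define the entire functions
\[
\Phi(\zeta)=\int e^{\zeta^\top(z-\hat c)}\,\theta(dz),\qquad\Gamma(\zeta)=\int e^{\zeta^\top(z-\hat c')}\,\hat\Pi'(dz).
\]
We have $\Gamma(0)=1$, and $|\Gamma(\zeta)|\le Me^{b^2|\zeta|^2/4}$ by \eqref{eq:mgf}. The product $\Phi\Gamma$ is the transform of $\theta*\hat\Pi'$ centered at $\hat c+\hat c'$. Thus $|\Phi(\zeta)\Gamma(\zeta)|\le\Err e^{|\zeta|^2/(4\tau)}=\Err e^{16b^2|\zeta|^2}$. Lemma~\ref{lem:div} yields
\[
|\Phi(\zeta)|\le M^2\Err\,e^{66b^2|\zeta|^2}.
\]
By Lemma~\ref{lem:ratio} and Fubini's theorem, $\theta(p)=p(\hat c)\,\E[\Phi(\zeta_{\hat c})]$, where $|\zeta_{\hat c}|^2\le\hat\ell^2+|G|^2$. The same lemma gives $\hat\Pi(p)\ge p(\hat c)/M$. Since $66b^2\le1/4$ and $\E[e^{|G|^2/4}]=2^{r/2}$,
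\[
\frac{|\theta(p)|}{\hat\Pi(p)}\le2^{r/2}M^3e^{66b^2\hat\ell^2}\Err\lesssim\Err .
\]
Finally, $\hat Q-Q=\theta(p)/\hat\Pi(p)+\int\psi_0\,d(\hat P-P)$, and the last term is at most $2H$ in absolute value. This proves \eqref{eq:pointwise}.

\emph{Step 5: averaging.} Let $A(x)=\exp(Cb^2(|c_x|+L)^2)$, with $C$ the absolute constant in \eqref{eq:pointwise}. Choose $b_0\le1/17$ so that $16Cb_0^2\le1/8$. For $b\le b_0$, Lemma~\ref{lem:tail} gives $\E[A(X)^8]\le K\,\E[e^{|c_X|^2/8}]\le K$. For $t\in\T_B$, H\"older's inequality gives
\[
\E[A(X')^6]\le B\,\E[A(X)^8]^{3/4}\le K,\qquad\E[H(X')^{3/2}]\le B\,\E[H(X)^2]^{3/4}\le B\delta^{3/2}.
\]
Applying H\"older's inequality to \eqref{eq:pointwise}, we conclude that
\[
\E|\hat Q-Q|\le K\,\|A(X)\|_{L^6}\|A(X')\|_{L^6}\,\|H(X)+H(X')+\delta\|_{L^{3/2}}\le K\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $\beta=3+b^2$ and $\eta(x)=\|F_x-\hat F_x\|\le2$.

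\emph{Step 1: flattening.} The measure $\hat F$ is the normalization of $\tilde F=\one\{|z|\le R\}\hat P/(Np)$. Hence $\eta\le2\|F-\tilde F\|$, and this also holds when $\tilde F=0$. We have $1/N=\Pi(p)\le(2\pi)^{-r/2}$, and $p(z)\ge(2\pi)^{-r/2}e^{-(R+L)^2/2}$ for $|z|\le R$. Therefore
\[
\eta\le2\,\Pi(|z|>R)+4e^{(R+L)^2/2}H\le2\cdot\one\{|c|>R/2\}+2Me^{-R^2/(4b^2)}+Ke^{3R^2/4}H .
\]
Lemma~\ref{lem:tail} gives $\PP(|c_X|>R/2)\le Ke^{-R^2/(8\beta)}$. Since $e^{-R^2}=\delta$, it follows that
\[
\E[\eta(X)]\le K\delta^{1/(8\beta)},\qquad\E[\eta(X')]\le B\,\E[\eta(X)^2]^{1/2}\le K\delta^{1/(16\beta)} .
\]

\emph{Step 2: the convolved error.} For every $[0,1]$-valued $\psi$, we have $\|\widehat\Res(\psi)-\Res(\psi)\|\le\eta+\eta'$. Let $\theta=(\hat\psi-\psi_0)\Pi$ and $\Err=\|\theta*\Pi'\|$. By \eqref{eq:res} and the near-optimality of $\hat\psi$,
\[
\Err=\|\Res(\hat\psi)\|\le2(\eta+\eta')+\delta,\qquad\text{so}\qquad\E[\Err]\le K\delta^{1/(16\beta)} .
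\]

\emph{Step 3: division.} Let $\Phi$ and $\Gamma$ be the transforms of $\theta$ and $\Pi'$, centered at $c$ and $c'$ as in the previous proof. Since $|\theta*\Pi'|\le\Pi*\Pi'$, Cauchy--Schwarz and \eqref{eq:mgf} give $|\Phi(\zeta)\Gamma(\zeta)|\le M\Err^{1/2}e^{b^2|\zeta|^2}$. Lemma~\ref{lem:div} then gives $|\Phi(i\xi)|\le M^3\Err^{1/2}e^{6b^2|\xi|^2}$ for real $\xi$. We also have $|\Phi(i\xi)|\le1$. With $s=1/(24\beta)$, it follows that
\[
|\Phi(i\xi)|\le|\Phi(i\xi)|^s\le M^3\Err^{s/2}e^{|\xi|^2/4}.
\]
The Fourier transform of $p$ has modulus at most $e^{-|\xi|^2/2}$. By Fourier inversion, $|\theta(p)|\le K\Err^{s/2}$.

\emph{Step 4: averaging.} We have $\hat Q-Q=\int\hat\psi\,d(\hat P-P)+N\theta(p)$. The term $N\theta(p)=\int(\hat\psi-\psi_0)\,dP$ has modulus at most $1$, so its modulus is bounded by its own fourth root. Hence $|\hat Q-Q|\le2H+KN^{1/4}\Err^{s/8}$. By Cauchy--Schwarz, Jensen's inequality and Lemma~\ref{lem:tail},
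\[
\E|\hat Q-Q|\le2\delta+K\,\E[N_X^{1/2}]^{1/2}\,\E[\Err]^{s/8}\le K\delta^{1/(3072\beta^2)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
This is a standard argument. Fix a candidate with $\E[H(X)^2]>\delta^2$. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least that of the truth with probability at most $(1-\E[H(X)^2]/2)^n\le e^{-n\delta^2/2}$. A union bound shows that $\hat P$ satisfies $\E[H(X)^2]\le\delta^2$ with probability at least $1-\alpha$. On this event, $|\E[\hat Q(X,X')]-J(t)|\le K\delta^\gamma$ for all $t\in\T$. By Hoeffding's inequality, with probability at least $1-\alpha$, all held-out averages are within $\sqrt{\log(2|\T|/\alpha)/(2n)}$ of their means. The regret is at most twice the sum of the two errors.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
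Let $a=b/C_1$, with an absolute constant $C_1$ fixed below. Let $k$ be the smallest even integer with $k\ge\max\{4,\,8\log(4n)/a^2\}$, and let $h=a/\sqrt k$.

\emph{The models.} Let $S\sim\mathrm{Binomial}(k,1/2)$, $U=h(S-k/2)$ and $\sigma=(-1)^{S-k/2}$. Take $\X=\mathbb Z\cup\{\star,\circ\}$. Given $D=d$, the decoder outputs $\star$ and $\circ$ with probabilities
\[
\phi_\star(d)=\frac12\Big(1-\frac{d^2}{a^2k}\Big)_+^{k/2-1},\qquad\phi_\circ(d)=\frac12\exp\Big(-\frac{|d|}{a}-\frac{d^2}{a^2}\Big),
\]
and otherwise outputs $\lfloor d/a\rfloor$. In the two models, $Y^{(\star)}=(1\pm\sigma)/2$. Every other potential outcome is an independent fair coin.

\emph{Resolution.} By Lemma~\ref{lem:factor}, $\Pi_x$ is the law of $D_x-U$, where $D_x$ is independent of $U$ and has density proportional to $\phi_x$. We have $\phi_\star(d)\le\frac12e^{-d^2/(4a^2)}$, and $\phi_\star\ge1/4$ on $[-a,a]$. So $D_\star/a$ is symmetric with density at most $e^{-v^2/4}$. The variable $D_\circ/a$ has a fixed sub-Gaussian law. For integer $x$, the variable $D_x/a$ lies in an interval of length one. Hoeffding's inequality gives $\PP(|U|>av)\le2e^{-2v^2}$. After centering and division by $a$, all these variables thus have sub-Gaussian norm bounded by an absolute constant. For large enough $C_1$, both models have resolution $(b,2)$.

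\emph{The data rarely separate the models.} We have $|U|\le a\sqrt k/2$. On $[-a\sqrt k,a\sqrt k]$, the function $\phi_\star$ is a polynomial of degree $k-2$, so its $k$-th finite differences vanish. Hence
\[
\E[\sigma\,\phi_\star(z+U)]=0\qquad\text{for }|z|\le a\sqrt k/2 .
\]
This expectation is the difference between the two values of $\PP(X=\star,Y=1\mid Z=z)$. Since $a\sqrt k/2\ge\sqrt{2\log(4n)}$, part (iii) follows. Each $Z_i$ leaves this range with probability at most $1/(2n)$. So the two samples can be coupled to coincide with probability at least $1/2$, and every test errs with probability at least $1/4$ in one of the models.

\emph{The interventions.} Chebyshev's inequality gives $\PP(|U|\le3a/4)\ge5/9$. Therefore
\[
\PP(X=\star)\ge\lambda_0:=\tfrac5{36}\,\PP(|Z|\le a/4).
\]
Put $\alpha_0=\min\{1,(B-1)\lambda_0\}$. Let $t$ replace $\circ$ by $\star$ with probability $\alpha_0v(Z)$ and change nothing else. We take $v\equiv1$ for part (i) and $v(z)=e^{-|z|}$ for part (ii). In both cases $\rho_t\le B$, and
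\[
J(t)-\E[Y]=\pm\tfrac12\alpha_0I,\qquad I=\E[\sigma\,\phi_\circ(Z+U)\,v(Z)].
\]
Every rule thus has expected regret at least $\alpha_0|I|/8$ in one of the models.

\emph{The gap.} Since $k$ is even, $\E[\sigma e^{i\xi U}]=\sin^k(\xi h/2)$. Writing $\mathcal F\phi_\circ$ for the Fourier transform of $\phi_\circ$, we get
\[
I=\frac1{2\pi}\int\mathcal F\phi_\circ(\xi)\;\E[v(Z)e^{i\xi Z}]\;\sin^k(\xi h/2)\,d\xi .
\]
The function $\mathcal F\phi_\circ$ is a positive multiple of the convolution of a Cauchy density with a Gaussian density. It is therefore at least $K^{-1}(1+\xi^2)^{-1}$. In part (i) the second factor equals $e^{-\xi^2/2}$. In part (ii) it is again such a convolution, so it is at least $K^{-1}(1+\xi^2)^{-1}$.

All three factors are non-negative, so we may restrict the integral to $[\pi/h-1/a,\pi/h]$. On this interval $\xi^2\le\pi^2k/a^2$ and
\[
\sin^k(\xi h/2)\ge\cos^k\big(1/(2\sqrt k)\big)\ge\big(1-1/(8k)\big)^k\ge7/8 .
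\]
Hence $I\ge K^{-1}k^{-1}e^{-\pi^2k/(2a^2)}$ in part (i), and $I\ge K^{-1}k^{-2}$ in part (ii). Since $k\le8\log(4n)/a^2+6$, both claims follow, with $C=4\pi^2C_1^4$.
\end{proof}

\subsection{Auxiliary Lemmas}\label{app:aux}

The first lemma is classical (compare \cite{malgrange}). We include its short proof.

\begin{lemma}[Division]\label{lem:div}
Let $\Phi,\Gamma$ be entire on $\mathbb C^r$, with $\Gamma(0)=1$. For every $\zeta$,
\[
|\Phi(\zeta)|\le\sup_{|\zeta'|\le2|\zeta|}|\Phi(\zeta')\Gamma(\zeta')|\cdot\sup_{|\zeta'|\le2|\zeta|}|\Gamma(\zeta')|^2 .
\]
\end{lemma}

\begin{proof}
Let $A_1$ and $A_2$ be the suprema of $|\Phi\Gamma|$ and $|\Gamma|$ on this ball, and assume $\Phi(\zeta)\ne0$. Consider the functions $u\mapsto\Phi(u\zeta)$ and $u\mapsto\Gamma(u\zeta)$ on $\mathbb C$. The logarithms of their moduli are subharmonic. Let $\mathcal K(u)=3/|u-1|^2$ be the Poisson kernel of the circle $|u|=2$ at the point $1$. It has mean $1$ and is at most $3$. With $\langle\cdot\rangle$ denoting the mean over this circle,
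\begin{align*}
\log|\Phi(\zeta)|\le\langle\mathcal K\log|\Phi|\rangle
&\le\log A_1-\log A_2+\big\langle\mathcal K\,(\log A_2-\log|\Gamma|)\big\rangle\\
&\le\log A_1-\log A_2+3\big(\log A_2-\langle\log|\Gamma|\rangle\big).
\end{align*}
The claim follows from $\langle\log|\Gamma|\rangle\ge\log|\Gamma(0)|=0$.
\end{proof}

\begin{lemma}[Tails]\label{lem:tail}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:res}, with $\beta=3+b^2$,
\[
\E\big[N_X^{1/2}\big]\le K,\qquad\E\big[e^{|c_X|^2/(2\beta)}\big]\le K .
\]
\end{lemma}

\begin{proof}
For $|z_0|\le L$, the triangle and Cauchy--Schwarz inequalities give
\[
(|c_x|-L)_+^2\le(2+b^2)\big(|z-z_0|^2/2+|z-c_x|^2/b^2\big).
\]
Use this to bound the Gaussian density at $z-z_0$, and integrate over $Z_0$ and $\Pi_x$. We obtain
\begin{equation}\label{eq:N}
1/N_x=\Pi_x(p)\le Me^{-(|c_x|-L)_+^2/(2+b^2)}\le Ke^{-|c_x|^2/\beta}.
\end{equation}
For every Borel set $A$, we have $\E[N_X\Pi_X(A)]=\E[\one\{Z\in A\}/p(Z)]=\mathrm{vol}(A)$. By Markov's inequality, $\Pi_x$ puts mass at least $1/2$ within distance $b\sqrt{\log(2M)}$ of $c_x$. Taking $A$ to be a ball gives $\E[N_X\one\{|c_X|\le j\}]\le Kj^r$ for $j\ge1$. Now write $N^{1/2}=N\cdot N^{-1/2}$ and apply \eqref{eq:N} on each shell $j-1\le|c_X|<j$:
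\[
\E\big[N_X^{1/2}\big]\le K\sum_{j\ge1}j^re^{-(j-1)^2/(2\beta)}\le K .
\]
The second claim follows from the first and \eqref{eq:N}.
\end{proof}

\begin{lemma}[Density Ratios]\label{lem:ratio}
Let Assumption~\ref{ass:smooth} hold. Fix $c\in\R^r$ and put $\ell=|c|+L$. Let $Z_0^c$ have the law of $Z_0$ given $Z=c$, and let $\zeta_c=Z_0^c-c+iG$ with $G$ an independent standard Gaussian. Then for all $w\in\R^r$,
\[
\frac{p(c+w)}{p(c)}=\E\big[e^{\zeta_c^\top w}\big],\qquad e^{-\ell|w|-|w|^2/2}\le\frac{p(c+w)}{p(c)}\le e^{\ell|w|}.
\]
If $\Pi$ has mean $c$ and satisfies the bound in Assumption~\ref{ass:res} with $b\le1$, then
\[
1/M\le\Pi(p)/p(c)\le Me^{b^2\ell^2/4}.
\]
\end{lemma}

\begin{proof}
Expanding the square in the Gaussian density gives
\[
p(c+w)/p(c)=\E\exp\big((Z_0^c-c)^\top w-|w|^2/2\big).
\]
The first two claims follow from $e^{-|w|^2/2}=\E[e^{iG^\top w}]$ and $|Z_0^c-c|\le\ell$. The upper bound on $\Pi(p)$ follows from \eqref{eq:mgf}. Under $\Pi$, the vector $w=z-c$ has mean zero. Two applications of Jensen's inequality therefore give
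\[
\Pi(p)/p(c)\ge\exp\Big(-\tfrac12\int|w|^2\,d\Pi\Big)\ge M^{-b^2/2}\ge1/M .\qedhere
\]
\end{proof}

\end{document}
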